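\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\NF}{\mathsf{N}_{\mathsf{F}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[The Cost of Following the Newton Flow]{The Cost of Following a Regular Trajectory\\ of the Continuous Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The adaptive Newton method of Amrein and Wihler aims at the zero that the continuous Newton method reaches from the same initial guess. We determine the worst-case cost of finding this zero when the derivative has a bounded inverse along the exact trajectory and is Lipschitz continuous near it. In terms of the resulting Kantorovich number~$h$, the largest (normalized) tolerance that always works is of order~$h^{-3}$, and with it the method takes $O(h^2)$ steps. No step size control does better: for a smooth planar map with everywhere invertible Jacobian, every sequence of positive step sizes needs $\Omega(h^2)$ steps. No deterministic algorithm that evaluates only the Newton field does better either. For randomized algorithms of that kind, in Hilbert spaces, the optimal cost is of order~$h^{4/3}$. We also find the optimal exponents for smoother operators.
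\end{abstract}

\keywords{Continuous Newton method, damped Newton method, adaptive step size control, lower bounds, randomized algorithms.}

\subjclass[2020]{49M15, 65H20, 65J15, 65Y20}

\maketitle

\section{Introduction}

Let $X,Y$ be Banach spaces, let $\Omega\subset X$ be open, and let $\F:\Omega\to Y$ be continuously differentiable. Wherever $\F'$ is invertible, define the Newton field $\NF(x)=-\F'(x)^{-1}\F(x)$. A damped Newton method for the equation $\F(x)=0$ has the form
\begin{equation}\label{eq:damped}
x_{n+1}=x_n+t_n\NF(x_n),\qquad t_n>0.
\end{equation}
This is the explicit Euler scheme for the continuous Newton method
\begin{equation}\label{eq:flow}
\dot x(t)=\NF(x(t)),\qquad x(0)=x_0,
\end{equation}
along which $\F(x(t))=e^{-t}\F(x_0)$. The initial values that \eqref{eq:flow} carries to a given zero~$x_\infty$ form its attractor~$\cA(x_\infty)$.

Continuing the work in~\cite{SW}, Amrein and Wihler~\cite{AW} proposed the step sizes
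\begin{equation}\label{eq:rule}
t_n=\min\left(\sqrt{2\tau/\norm{\NF(x_n)}},\,1\right),
\end{equation}
with a tolerance $\tau>0$, in order to keep the iterates in the attractor in which they start. Their convergence theorem \cite[Theorem~2.4]{AW} assumes that the \emph{discrete} iterates stay in a region where $\F'$ is regular whenever $\tau$ is below some unspecified~$\tau_0$. This leaves three questions. How small must $\tau$ be if only the \emph{exact} trajectory is known to be regular? Would a better step size control, such as the correction strategy discussed in \cite[Remark~2.3]{AW}, need fewer steps? Would a better ODE solver?

Several upper bounds are known. Let $\hat K$ bound the inverse of $\F'$, let $\tilde K$ be a Lipschitz constant of~$\F'$, and let $h=\hat K^2\tilde K\norm{\F(x_0)}$ be the Kantorovich number. If these constants are valid on the whole space, then $O(h)$ damped steps lead to the regime of quadratic convergence~\cite{PT}. Potschka~\cite{Pot} proves that backward step control finds the zero selected by~\eqref{eq:flow} when its parameter is small, and explains why some problem-dependent parameter is unavoidable; see also~\cite{Am} for another control. For complex polynomials, Smale~\cite{Sm81} and Shub and Smale~\cite{SS} estimated the cost of following~\eqref{eq:flow} by keeping $\F(x_n)$ close to a ray. The exponent $1+1/k$ for schemes of order~$k$ already appears in the upper bounds of~\cite{SS}, in different parameters. Path-lifting methods avoid this loss by correcting towards the original ray~\cite{Sm85,KMS}. To our knowledge, the loss has not been shown to be unavoidable for the methods that incur it.

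The purpose of this paper is to answer the three questions, up to constant factors, when $\hat K$ is valid along the trajectory of~$x_0$ and $\tilde K$ is valid within distance $1/K$ of it, where $K=\hat K\tilde K$. The cost is counted until the regime of quadratic convergence to $x_\infty$ is reached.
\begin{enumerate}[(i)]
\item For $h\ge1$, the rule~\eqref{eq:rule} with $K\tau=h^{-3}/64$ stays in $\cA(x_\infty)$ and needs at most $32h^2+1$ steps (Theorem~\ref{thm:upper}).
\item In the worst case, already in the plane, \emph{every} sequence of positive step sizes needs $\Omega(h^2)$ steps, even if it is chosen with full knowledge of~$\F$. In the same example \eqref{eq:rule} fails whenever $K\tau$ exceeds a constant multiple of~$h^{-3}$ (Theorem~\ref{thm:steps}).
\item Among all algorithms that access $\F$ only through values of $\NF$, the optimal number of evaluations is of order $h^2$ for deterministic algorithms. For randomized ones, and Hilbert spaces~$Y$, it is of order $h^{4/3}$. If the first $r$ derivatives of $\F$ are Lipschitz continuous, these orders become $h^{1+1/r}$ and $h^{1+1/(2r+1)}$ (Theorem~\ref{thm:oracle}).
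\end{enumerate}
Thus the suitably tuned prediction rule~\eqref{eq:rule} is worst-case optimal among all step size controls. For Lipschitz continuous $\F'$ it is also optimal among all deterministic ODE solvers.

Our upper bounds borrow from~\cite{Sm81,SS} the idea of measuring errors in the image space. The lower bounds in~(iii) use the classical reduction of initial value problems to integration, and of integration to the summation of hidden signs~\cite{Ba,Ka,HM}. The new point there is that the signs can be hidden in a Newton field, although the values of $\F$ reveal their sum at once. The randomized upper bound uses the debiasing device of Rhee and Glynn~\cite{RG}.

\section{The Adaptive Method Near a Regular Trajectory}

In this section we fix the problem class and prove an explicit convergence result.

\subsection{Regular Trajectories}\label{sec:class}

Multiplying the norm of $X$ by $K$ and the norm of $Y$ by $\hat KK$ gives $\hat K=\tilde K=1$. It leaves $h$ unchanged and replaces $\tau$ by $K\tau$. We use this normalization from now on. For an integer $r\ge1$ and a real $h\ge1$, let $\cF_r(h)$ be the class of problems $(\F,x_0)$ with the following properties:
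\begin{enumerate}[(H1)]
\item The solution of~\eqref{eq:flow} exists for all $t\ge0$, and $\norm{\F'(x(t))^{-1}}\le1$.
\item For each $t\ge0$, the open unit ball about $x(t)$ lies in~$\Omega$, and $\F',\dots,\F^{(r)}$ exist and are $1$-Lipschitz on it.
\item $\norm{\F(x_0)}\le h$.
\end{enumerate}
The smoothness assumed in~\cite{AW} corresponds to $r=1$.

Since $\norm{\dot x(t)}\le he^{-t}$, the trajectory converges to a zero~$x_\infty$. The bounds in (H1) and (H2) extend to this point. A full Newton step from distance $d<1$ to $x_\infty$ ends at distance at most $d^2/(2-2d)$. Hence the undamped method converges quadratically from any $x$ with
\begin{equation}\label{eq:goal}
\norm{x-x_\infty}\le 1/4,
\end{equation}
and our task is to find such a point.

Put $\xi(\lambda)=x(-\ln\lambda)$ for $0<\lambda\le1$, and $\xi(0)=x_\infty$. Then $\F(\xi(\lambda))=\lambda\F(x_0)$ and $\norm{\xi(\lambda)-x_\infty}\le\lambda h$. For $(x,\lambda)\in\Omega\times[0,1]$ define the distance and the defect
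\[
d(x,\lambda)=\norm{x-\xi(\lambda)},\qquad E(x,\lambda)=\F(x)-\lambda\F(x_0).
\]
We call $(x,\lambda)$ \emph{admissible} if $d\le1/3$ and $\norm{E}\le1/4$.

\begin{lemma}\label{lem:tube}
Let $(\F,x_0)\in\cF_1(h)$.
\begin{enumerate}[(a)]
\item If $d\le1/2$, then $\norm{\F'(x)^{-1}}\le(1-d)^{-1}$ and $d\le\frac43\norm{E}$.
\item A continuous curve in $\Omega\times[0,1]$ that starts at an admissible pair, and along which $\norm{E}\le1/4$, consists of admissible pairs.
\item If $(x,\lambda)$ is admissible, then $x\in\cA(x_\infty)$. Moreover, the solution $\Phi(t,x)$ of~\eqref{eq:flow} with initial value $x$ gives admissible pairs $(\Phi(t,x),e^{-t}\lambda)$, with defect $e^{-t}E(x,\lambda)$, for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound in (a) follows from the Neumann series. Taylor's formula at $\xi(\lambda)$ gives $\norm{E}\ge d-d^2/2\ge\frac34d$, which is the second. In (b), the continuous function $d$ therefore omits the interval $(1/3,1/2]$.

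In (c), the formula for the defect holds as long as the solution exists, and so does admissibility, by~(b). The speed is then at most $\frac32\norm{\F(x)}$. At a finite time the solution thus has an admissible limit, near which $\NF$ is Lipschitz continuous, and it can be continued. Finally $d\le\frac43\norm{E}\to0$ as $t\to\infty$.
\end{proof}

\subsection{A Convergence Result}

\begin{theorem}\label{thm:upper}
Let $(\F,x_0)\in\cF_1(h)$ and $0<\tau\le h^{-3}/64$. Then the iteration \eqref{eq:damped}, \eqref{eq:rule} is well-defined, stays in $\cA(x_\infty)$, and converges to~$x_\infty$. After at most $4\sqrt{h/\tau}+1$ steps, all iterates satisfy~\eqref{eq:goal} and all step sizes equal~$1$. For $\tau=h^{-3}/64$ this bound is $32h^2+1$.
\end{theorem}

\begin{proof}
Write $\rho_n=\norm{\F(x_n)}$, $\nu_n=\norm{\NF(x_n)}$ and $\lambda_n=\prod_{j<n}(1-t_j)$. We show by induction that $(x_n,\lambda_n)$ is admissible and $\rho_n\le h$. This is clear for $n=0$. If it holds for~$n$, then Lemma~\ref{lem:tube}(a) and~\eqref{eq:rule} give
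\[
\nu_n\le2\rho_n\le2h,\qquad t_n\nu_n\le\sqrt{2\tau\nu_n}\le\frac1{4h}.
\]
In particular, the step lies in the unit ball about $\xi(\lambda_n)$. For $0\le t\le t_n$, Taylor's formula yields
\[
\norm{E\bigl(x_n+t\NF(x_n),(1-t)\lambda_n\bigr)}\le\frac{1-t}4+\frac{t^2\nu_n^2}2\le\frac14 .
\]
So $(x_{n+1},\lambda_{n+1})$ is admissible by Lemma~\ref{lem:tube}(b). In the same way,
\[
\rho_{n+1}\le(1-t_n)\rho_n+\tfrac12t_n^2\nu_n^2\le(1-t_n/2)\rho_n .
\]
This closes the induction, and Lemma~\ref{lem:tube}(c) gives $x_n\in\cA(x_\infty)$.

While $\rho_n>\tau$ we have $t_n\ge\sqrt{\tau/\rho_n}$, and hence $\sqrt{\rho_{n+1}}\le\sqrt{\rho_n}-\sqrt\tau/4$. Thus $\rho_m\le\tau$ for some $m\le4\sqrt{h/\tau}$. For $n\ge m$ we get $\nu_n\le2\tau$ and $t_n=1$. For $n>m$ it follows that $\lambda_n=0$ and $\norm{x_n-x_\infty}\le\frac43\rho_n\le\frac14$, and $\rho_n\to0$.
\end{proof}

\begin{remark}\label{rem:lift}
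For comparison we recall the classical path-lifting scheme
\[
x_{n+1}=x_n-\F'(x_n)^{-1}\bigl(\F(x_n)-\lambda_{n+1}\F(x_0)\bigr),\qquad
\lambda_n=\max\Bigl(1-\frac n{6h},0\Bigr).
\]
From an admissible pair its step has length at most $\frac32(\frac14+\frac16)=\frac58$. At the fraction $t$ of the step, the defect is at most $\frac{1-t}4+\frac{25}{128}t^2\le\frac14$. All pairs are therefore admissible, and \eqref{eq:goal} holds after $\lceil6h\rceil+1$ steps. The lower bounds below are thus due to the form of the methods considered, since the problem itself can be solved at cost $O(h)$.
\end{remark}

\section{Optimality}

We now compare Theorem~\ref{thm:upper} with arbitrary step sizes and with arbitrary ODE solvers. In this section the constants $c,C>0$, and those implied by $O(\cdot)$, depend only on~$r$. We fix a smooth nondecreasing function $\eta$ with $\eta=0$ on $(-\infty,0]$ and $\eta=1$ on $[1,\infty)$.

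In our examples, the inverse Jacobian along the trajectory and the derivatives of orders $2,\dots,r+1$ will be bounded by a constant $C_0\ge1$ instead of~$1$. Passing to
\begin{equation}\label{eq:scale}
x\mapsto C_0^3\,\F(x/C_0^2)
\end{equation}
restores (H1) and (H2). This multiplies residuals by $C_0^3$, multiplies distances and tolerances by $C_0^2$, and leaves the step sizes unchanged.

\subsection{Arbitrary Step Sizes}

\begin{theorem}\label{thm:steps}
Let $r\ge1$ and $h\ge C$. There is a problem $(\F,x_0)\in\cF_r(h)$ on the Euclidean plane, with $\F:\R^2\to\R^2$ smooth and injective and with $\F'$ everywhere invertible and globally Lipschitz continuous, such that the following holds.
\begin{enumerate}[(a)]
\item For every sequence of positive step sizes, the iterates~\eqref{eq:damped} satisfy
\begin{equation}\label{eq:far}
\norm{\F(x_n)}\ge\tfrac16\norm{\F(x_0)}\quad\text{and}\quad\norm{x_n-x_\infty}\ge ch
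\end{equation}
for all $n\le ch^2$.
\item For the rule~\eqref{eq:rule} with any $\tau\ge Ch^{-3}$, the bounds~\eqref{eq:far} hold for all $n\ge0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) places no restriction on how the step sizes are found. It covers line searches, prediction-correction strategies, random step sizes, and steps with $t_n>1$. The dimension is minimal, since on the real line a single positive step size leads from $x_0$ to~$x_\infty$.
\end{remark}

\begin{remark}
In the example, the trajectory first runs for a length of order $h$ just inside a convex set. The boundary has curvature of order $1/h$ and lies at distance of order $1/h$. A tangential step of length $s$ uses up about $s^2/h$ of this margin, so $n$ steps use up at least about $h/n$. The construction must reconcile so thin a margin with (H1) and (H2), and must make a return from outside impossible.
\end{remark}

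\begin{proof}[Proof of Theorem~\ref{thm:steps}]
\emph{Step 1: The map.} Let $L\ge32$, write $x=(p,q)$, and put
\[
w=q-\sqrt{L^2+p^2}.
\]
The function $w$ is concave and $\sqrt2$-Lipschitz. The change of coordinates $(p,q)\mapsto(p,w)$ is bi-Lipschitz, uniformly in~$L$. Subscripts $p,w$ denote partial derivatives in the new coordinates.

Fix a smooth function $k:\R\to(0,\infty)$, bounded together with each of its derivatives, such that $k'>0$ everywhere and $k(u)=u$ for $1\le u\le10$. Define
\begin{gather*}
a=1+L\,\eta(p/L-4),\qquad \delta=2L\,\eta(4-p/L),\qquad \chi=\eta(w/L),\\
\theta=a^2\arctan\frac{w-\delta}a+\arctan\delta,\\
P=L(1-\chi)\bigl(k(p/L-1)+1\bigr)+L\chi\bigl(k(p/L+2)-2\bigr),
\end{gather*}
and
\[
\F=\bigl(P,\;k(P/L)\,(\theta-1)\bigr).
\]
Note that $a=1$ for $p\le4L$ and $\delta=0$ for $p\ge4L$. Moreover, $P=p$ if $2L\le p\le8L$, and also if $w\ge L$ and $-L\le p\le8L$.

We have $P_p>0$ and $\theta_w>0$ everywhere. Consider the three ranges $p<2L$, $2L\le p\le8L$ and $p>8L$. The value $P$ always lies in the same range as~$p$. In the middle range $P=p$, and in the other two $\theta$ depends on $w$ alone. So $(p,w)\mapsto(P,\theta)$ is triangular in each range, and it is injective with invertible Jacobian. Since $k>0$, the same is true of~$\F$.

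The derivatives of order $j$ of $(a,u)\mapsto a^2\arctan(u/a)$ are $O(a^{2-j})$, and $1\le a\le2L$. The derivatives of order $j\ge1$ of $a,\delta,w,P$ with respect to $(p,q)$ are $O(L^{1-j})$. Hence $\theta=O(L^2)$, its first derivatives are $O(a)$, and its derivatives of orders $2,\dots,r+1$ are $O(1)$. The derivatives of order $j\ge0$ of $k(P/L)$ are $O(L^{-j})$. By the product rule, the derivatives of $\F$ of orders $2,\dots,r+1$ are $O(1)$ on~$\R^2$.

\emph{Step 2: The trajectory.} The equation $\theta=1$ reads
\[
\arctan\frac{w-\delta}a=\frac{1-\arctan\delta}{a^2}\in\Bigl(1-\frac\pi2,\,1\Bigr].
\]
For each $p$ it has exactly one solution $w$, and $-1<(w-\delta)/a<2$. Let $\Gamma$ be the part of this curve with $0\le p\le6L$. On $\Gamma$ we have $w>2L-1>L$ when $p\le3L$. Thus $P=p$ near~$\Gamma$, and $\F=(p,0)$ on~$\Gamma$. In the coordinates $(p,w)$, the Jacobian on $\Gamma$ is
\[
\begin{pmatrix}1&0\\ k(p/L)\,\theta_p&k(p/L)\,\theta_w\end{pmatrix},
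\qquad k(p/L)\ge k(0),\quad\theta_w\ge\frac a5,\quad\theta_p=O(a).
\]
Its inverse is $O(1)$.

Let $x_0$ be the endpoint of $\Gamma$ with $p=6L$. Then $\Gamma$, parametrized by $p=6Le^{-t}$, is the trajectory of~$x_0$, and $x_\infty$ is the endpoint with $p=0$. We have
\begin{equation}\label{eq:margin}
\norm{\F(x_0)}=6L,\qquad w(x_0)=(1+L)\tan\bigl((1+L)^{-2}\bigr)\le\frac2L .
\end{equation}
After the scaling~\eqref{eq:scale}, the problem lies in $\cF_r(h)$ with $h=6C_0^3L$.

\emph{Step 3: A trap.} A dot will denote the derivative in the direction $\NF$. Let
\[
D=\{w\le0,\ p\le6L\},\qquad Z=\{5L\le p\le6L\}.
\]
On each of these sets $P$ depends on $p$ alone and $L<P\le6L$. Therefore $\F=P\cdot(1,(\theta-1)/L)$ there, and $\dot\F=-\F$ means $\dot P=-P$ and $\dot\theta=0$. Consequently,
\begin{equation}\label{eq:dots}
\dot p<0,\qquad\dot w=-\theta_p\,\dot p/\theta_w\qquad\text{on }D\cup Z.
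\end{equation}
We claim that $\theta_p\le0$ on~$D$. For $p\ge4L$, with $u=w/a\le0$,
\[
\theta_p=aa'\Bigl(2\arctan u-\frac u{1+u^2}\Bigr)\le0 .
\]
For $p\le4L$, since $\delta'\le0$ and $|w-\delta|\ge\delta$,
\[
\theta_p=\delta'\Bigl(\frac1{1+\delta^2}-\frac1{1+(w-\delta)^2}\Bigr)\le0 .
\]
So $\dot w\le0$ on~$D$. By concavity, $w(x+t\NF(x))\le w(x)+t\dot w(x)\le0$ for all $x\in D$ and $t>0$. As $p$ decreases too, no damped Newton step leaves~$D$.

On $D\cup Z$ we have $\norm{\F}>L$. The distance from $D\cup Z$ to $x_\infty$ is at least $L/\sqrt2$, because $p=0$ and $w>L$ at~$x_\infty$. Hence \eqref{eq:far} holds whenever $x_n\in D\cup Z$.

\emph{Step 4: Counting steps.} On $Z$ we have $\dot p=-p$ and $\theta_p=0$, so $\dot w=0$ by~\eqref{eq:dots}. A step from $x_j=(p_j,q_j)\in Z$ lowers $p$ by $t_jp_j$. Put $s_j=\min(t_jp_j,L)$. The second derivative of $\sqrt{L^2+p^2}$ is positive, and it exceeds $1/(250L)$ on $[4L,6L]$. Therefore
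\[
w(x_{j+1})\le w(x_j)-\frac{s_j^2}{500L}.
\]
If the iterates never leave $Z$, there is nothing to prove. Otherwise let $x_m$ be the first one outside~$Z$. Then $p_m<5L$, so $\sum_{j<m}s_j\ge L$. If $x_m\in D$, then \eqref{eq:far} holds for all~$n$. If $x_m\notin D$, then $w(x_m)>0$, and \eqref{eq:margin} gives
\begin{equation}\label{eq:budget}
\sum_{j<m}s_j^2<1000 .
\end{equation}
By the Cauchy--Schwarz inequality, $m>L^2/1000$. This proves (a).

On $Z$ we have $\norm{\NF}\le\sqrt2\,p\le9L$. The rule~\eqref{eq:rule} thus gives $s_j\ge\min(L,\sqrt{\tau L})$, and the sum in~\eqref{eq:budget} is at least $L\min(L,\sqrt{\tau L})$. For $\tau\ge10^6L^{-3}$ this contradicts~\eqref{eq:budget}. So $x_m\in D$, which proves (b).
\end{proof}

\subsection{Arbitrary ODE Solvers}

By a \emph{field algorithm} we mean a procedure that is given $x_0$, $r$ and~$h$, evaluates $\NF$ at adaptively chosen points, and outputs a point of~$X$. At a point where $\NF$ is undefined, it is told so. It has no other access to~$\F$, and its computations are unrestricted. This includes Runge--Kutta, multistep and extrapolation methods for~\eqref{eq:flow}, with any error control based on values of~$\NF$.

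The cost of a field algorithm is the maximal number of evaluations. A deterministic algorithm solves $\cF_r(h)$ if its output satisfies~\eqref{eq:goal} for every problem in the class. A randomized algorithm must achieve this with probability at least $3/4$ for every problem.

\begin{theorem}\label{thm:oracle}
Let $r\ge1$ and $h\ge C$.
\begin{enumerate}[(a)]
\item For $X=Y=\R^2$, every deterministic field algorithm that solves $\cF_r(h)$ has cost at least $ch^{1+1/r}$. Every randomized one has cost at least $ch^{1+1/(2r+1)}$.
\item For all Banach spaces $X,Y$, a deterministic field algorithm solves $\cF_r(h)$ at cost at most $Ch^{1+1/r}$. If $Y$ is a Hilbert space, a randomized one does so at cost at most $Ch^{1+1/(2r+1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In the problems used for (a), both $\F'$ and its inverse are uniformly bounded along the trajectory, and all zeros are known in advance. The difficulty is to decide which zero belongs to~$x_0$. This is the criterion of success used in the experiments of~\cite{AW}.
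\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(a)]
Let $L$ be large, let $n\ge L$ be an integer, and put $s=L/n\le1$. For signs $\varepsilon_1,\dots,\varepsilon_n\in\{\pm1\}$ with sum~$S$, define
\[
\sigma(p)=\frac{s^{r+1}}L\sum_{j=1}^n\varepsilon_j\,\eta\Bigl(\frac{3L-p}s-j+1\Bigr).
\]
Then $\sigma=0$ for $p\ge3L$, and $\sigma=s^{r+1}S/L$ for $p\le2L$. At each $p$, at most one summand has nonzero derivatives, and its index is determined by~$p$. Thus $|\sigma|\le1$, and $\sigma^{(j)}=O(1/L)$ for $1\le j\le r+1$.

Let $\omega$ be a fixed smooth odd function with $\omega=1$ on $[1/2,\infty)$. Set $\beta(p)=\eta(2-p/L)$ and
\[
G(p,q)=q-\beta(p)\omega(q),\qquad\F(p,q)=\bigl(p,\;G(p,q)-p\sigma(p)\bigr),\qquad x_0=(3L,0).
\]
The derivatives of $\F$ of orders $2,\dots,r+1$ are $O(1)$ on $\R^2$, and $\F(x_0)=(3L,0)$. The Jacobian is singular exactly where $G_q=0$, independently of the signs. Elsewhere a direct computation gives
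\[
\NF(p,q)=\Bigl(-p,\ \frac{pG_p-G-p^2\sigma'(p)}{G_q}\Bigr).
\]
The value $\sigma(p)$ has cancelled. Hence one evaluation reveals at most one sign.

Suppose that $S\ge(n/L)^{r+1}$, so that $\sigma\ge1/L$ for $p\le2L$. Consider the curve $q=p\sigma(p)+\beta(p)$, $0\le p\le3L$. For $p\ge2L$ we have $\beta=0$, and for $p\le2L$ we have $q\ge1$. On the whole curve, therefore, $\F=(p,0)$, and $\F'$ is triangular with unit diagonal and bounded entries. So this curve is the trajectory of~$x_0$, and $x_\infty=(0,1)$. Symmetrically, $x_\infty=(0,-1)$ if $S\le-(n/L)^{r+1}$.

In both cases the scaled problem~\eqref{eq:scale} lies in $\cF_r(h)$ with $h=3C_0^3L$. An algorithm of cost $m$ that solves this class thus reads at most $m$ signs and finds the sign of $S$ whenever
\begin{equation}\label{eq:gap}
|S|\ge(n/L)^{r+1}.
\end{equation}
On other inputs we stop it after $m$ evaluations.

For a deterministic algorithm take $n=\lfloor L^{1+1/r}/2\rfloor$. Then $|S|\ge n/2$ implies~\eqref{eq:gap}. If $m\le n/4$, setting all unread signs to $+1$ gives $S\ge n/2$, and setting them to $-1$ gives $S\le-n/2$. The output is the same in both cases, which is impossible. Hence $m>n/4$.

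For a randomized algorithm take $n=\lfloor L^{1+1/(2r+1)}\rfloor$. Then $|S|\ge\sqrt n$ implies~\eqref{eq:gap}. Under the laws $\mathbb P_\pm$, let the signs be independent with mean $\pm\mu$, where $\mu=5/\sqrt n\le1/2$. Chebyshev's inequality gives $\mathbb P_\pm(\pm S\ge\sqrt n)\ge15/16$. So under each law the algorithm identifies that law with probability at least $\frac34\cdot\frac{15}{16}>0.7$. Its two output distributions therefore have total variation distance at least~$0.4$.

On the other hand, the output is a function of the random seed and of $m$ independent signs. The Kullback--Leibler divergence between the output distributions is thus at most
\[
m\mu\ln\frac{1+\mu}{1-\mu}\le3m\mu^2=\frac{75m}n .
\]
Pinsker's inequality gives $2(0.4)^2\le75m/n$, so $m\ge n/250$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(b)]
Let $s>0$ be small. Define
\[
R_0=h,\qquad t_n=\frac s{1+R_n},\qquad R_{n+1}=e^{-t_n}R_n,\qquad\lambda_n=R_n/h,
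\]
and let $M$ be the first index with $R_M\le1/12$. In each step $R_n+\ln R_n$ drops by at least $s/2$, so $M=O(h/s)$. We will compute $x_{n+1}$ as an approximation of $\Phi(t_n,x_n)$.

\emph{Step 1: The local problem.} Suppose that $(x_n,\lambda_n)$ is admissible. Put $A=\F'(x_n)$, and for the analysis use the norm $|v|=\norm{Av}\ge\frac23\norm v$ on~$X$. The ball $B=\{y:|y-x_n|\le1/9\}$ lies within distance $1/2$ of $\xi(\lambda_n)$. On $B$, and in the norm $|\cdot|$, the map $H=A^{-1}\F$ satisfies $|H'-\mathsf{Id}|\le1/4$ and $|H|\le1+R_n$. By (H2), its derivatives $H',\dots,H^{(r)}$ are bounded and Lipschitz continuous with constants $O(1)$.

Since $\NF=-(H')^{-1}H$, the field $V=t_n\NF$ and its derivatives up to order $r-1$ are bounded and Lipschitz continuous on $B$ with constants $O(s)$. Let $y$ solve $y'=V(y)$ on $[0,1]$ with $y(0)=x_n$. Then $y$ stays within $O(s)$ of~$x_n$, we have $y(1)=\Phi(t_n,x_n)$, and $y^{(r)}$ has Lipschitz constant $O(s^{r+1})$.

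Let $\Pi$ denote polynomial interpolation at $r$ fixed nodes in $[0,1]$. Starting from $y_0\equiv x_n$, perform $r$ Picard iterations
\[
y_{i+1}(u)=x_n+\int_0^u\Pi(V\circ y_i).
\]
Comparison with a Taylor polynomial gives $\sup|\Pi y'-y'|=O(s^{r+1})$. Hence
\[
\sup|y_{i+1}-y|\le Cs\sup|y_i-y|+Cs^{r+1},
\]
and $|y_r(1)-y(1)|=O(s^{r+1})$, at a cost of at most $r^2$ evaluations.

Let $z_j$ be the result of applying this scheme successively on $2^j$ equal subintervals of $[0,1]$. Each of them contributes an error $O((s2^{-j})^{r+1})$, which the flow of $V$ amplifies by at most $e^{O(s)}$. Thus $z_j$ costs $O(2^j)$ evaluations, and
\begin{equation}\label{eq:levels}
|z_j-y(1)|\le Cs^{r+1}2^{-j},\qquad j\ge0 .
\end{equation}

\emph{Step 2: Propagation of the defect.} Both algorithms below always satisfy $|x_{n+1}-y(1)|=O(s)$. Write $E_n=E(x_n,\lambda_n)$. By Lemma~\ref{lem:tube}(c), the pair $(y(1),\lambda_{n+1})$ is admissible, and
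\begin{equation}\label{eq:defect}
E_{n+1}=e^{-t_n}E_n+\zeta_n,\qquad\zeta_n=\F(x_{n+1})-\F(y(1)).
\end{equation}
For small $s$ we have $x_{n+1}\in B$, so $\norm{\zeta_n}\le\frac54|x_{n+1}-y(1)|$, and also $d(x_{n+1},\lambda_{n+1})\le1/2$. By Lemma~\ref{lem:tube}(a), as long as the defects have norm at most $1/8$, the pairs remain admissible and $d\le1/6$. If this persists up to the index~$M$, then $\norm{x_M-x_\infty}\le1/6+R_M\le1/4$, as required.

\emph{Step 3: The deterministic algorithm.} Take $x_{n+1}=z_0$. By \eqref{eq:levels} and~\eqref{eq:defect}, inductively $\norm{E_n}\le CMs^{r+1}=O(hs^r)$. This is at most $1/8$ for $s=ch^{-1/r}$ with small~$c$. The cost is $O(M)=O(h^{1+1/r})$.

\emph{Step 4: The randomized algorithm.} Let $\ell$ be the least integer with $2^\ell\ge s^{-r-1}$. In each step, independently, draw $J\in\{1,\dots,\ell\}$ with probabilities $\pi_j$ proportional to $2^{-3j/2}$, and put
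\[
x_{n+1}=z_0+\frac{z_J-z_{J-1}}{\pi_J}.
\]
By~\eqref{eq:levels}, $|x_{n+1}-y(1)|\le Cs^{r+1}2^{J/2}=O(s^{(r+1)/2})=O(s)$. Let $\E_n$ denote the expectation given the past. The sum for $\E_nx_{n+1}$ telescopes to $z_\ell$, and $\E\,2^J=O(1)$. So the expected cost of a step is $O(1)$, and
\[
|\E_nx_{n+1}-y(1)|+\E_n|x_{n+1}-y(1)|^2=O(s^{2r+2}).
\]
Taylor's formula at $y(1)$, together with $\norm{\F'(y(1))v}\le\frac54|v|$, now gives
\[
\norm{\E_n\zeta_n}+\E_n\norm{\zeta_n}^2=O(s^{2r+2}).
\]
Since $Y$ is a Hilbert space, expanding the square in~\eqref{eq:defect} yields
\[
\E_n\norm{E_{n+1}}^2\le\norm{E_n}^2+Cs^{2r+2},
\]
as long as no defect has exceeded $1/8$ in norm. Freeze the sequence $\norm{E_n}$ when it first exceeds $1/8$. By Markov's inequality, this happens by time $M$ with probability at most $64CMs^{2r+2}=O(hs^{2r+1})$. That is at most $1/8$ for $s=ch^{-1/(2r+1)}$ with small~$c$.

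Finally, abort the run if $\NF$ is undefined at a requested point, or if the cost exceeds eight times the bound $O(M)$ on its mean. The former can happen only after a defect has exceeded~$1/8$, and the latter has probability at most~$1/8$. The algorithm therefore succeeds with probability at least $3/4$, at cost $O(M)=O(h^{1+1/(2r+1)})$.
\end{proof}

\section{Examples}

The map in Theorem~\ref{thm:steps} depends on~$h$, and its Jacobian at $x_0$ is ill-conditioned. Our first example shows that neither feature is needed in dimension five. The second shows the same mechanism in a test problem from~\cite{AW}.

\begin{example}
For $(p,u,v,z)\in\R\times\C\times\R\times\R$, let $b=z+|u|^2$, $\phi=3\arctan b$, and
\[
\F(p,u,v,z)=\bigl(p,\;u-e^{ip},\;e^{v+i\phi}-1\bigr).
\]
This real-analytic map of $\R^5$ has exactly one zero and an everywhere invertible Jacobian. Start at $p=L\ge2$, $u=e^{iL}$, $v=b=0$, so that $\norm{\F(x_0)}=L$. The trajectory is the helix $u=e^{ip}$, $v=0$, $z=-1$. On its unit neighborhood, $(\F')^{-1}$ and each derivative of $\F$ are bounded independently of~$L$, so $h$ is of order~$L$. We claim that, for all positive step sizes,
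\[
\norm{\F(x_n)}\ge1\qquad\text{for all }n\le L^2/1000 .
\]

With $g=u-e^{ip}$, the Newton field is given by
\[
\dot p=-p,\quad\dot u=-g-ipe^{ip},\quad\dot v=e^{-v}\cos\phi-1,\quad\dot b=-\tfrac13(1+b^2)e^{-v}\sin\phi .
\]
A step of size $t$ replaces $b$ by $b+t\dot b+t^2|\dot u|^2$. On $D=\{b\ge\sqrt3\}$ we have $\pi\le\phi<3\pi/2$, so $\dot b\ge0$ and $\norm{\F}\ge1$. Hence no step leaves~$D$.

Let $T_n=\sum_{j<n}t_j$. As long as $T_n\le1/10$ and $x_n\notin D$, the iterate $x_n$ satisfies
\[
(1-T_n)L\le p\le L,\qquad|g|\le2LT_n,\qquad|v|\le3T_n,\qquad b\ge0 .
\]
This follows by induction. Indeed, these bounds imply $|\dot v|\le3$ and $\dot b\ge-\min(3,8b)$, and a step replaces $g$ by $(1-t)g+e^{ip}(1-itp-e^{-itp})$. At such iterates, $\norm{\F}\ge0.9L\ge1$ and $|\dot u|\ge L/2$.

Suppose that $T_m$ is the first sum to exceed $1/10$, that $m\le L^2/1000$, and that no iterate before $x_m$ lies in~$D$. Then
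\[
b(x_m)\ge-3T_m+\frac{L^2T_m^2}{4m}\ge250T_m^2-3T_m>2 .
\]
So $x_m\in D$, and the claim follows.
\end{example}

\begin{example}
Let $\F(z)=z^3-2z-4$, as in \cite[Example~3.1]{AW}, and write $z=p+iq$. Then $\operatorname{Im}\F=q(3p^2-q^2-2)$. Put $w=p-\sqrt{(2+q^2)/3}$.

We first check that $\cA(2)=\{w>0\}$. On the curve $w=0$ the function $\F$ is real and nonzero. So $\NF$ is tangent to this curve, except at the critical point $z_c=\sqrt{2/3}$, and trajectories cannot cross it. A trajectory in $\{w>0\}$ stays bounded. It cannot tend to $z_c$, since this would require real values of $\F$ below $\F(z_c)<0$, which do not occur in $\{w>0\}$. It therefore converges to the only zero in that set, namely~$2$.

On a small disc $U$ of radius $2\rho$ about the boundary point $1+i$, we have $|\NF|\le C$, $|\dot q|\ge c$ and $|\dot w|\le C|w|$. Hence, for $z\in U$ with $w(z)>0$ and $0<t\le1$,
\[
w(z+t\NF(z))\le(1+Ct)\,w(z)-ct^2 .
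\]
For small $\rho$ the right-hand side is negative at $t=1$. By concavity of $w$, every step with $t\ge1$ then leaves $\cA(2)$.

Consider a damped Newton sequence with $|z_0-1-i|<\rho$ that stays in $\cA(2)$. Before it can leave $U$, its step sizes must add up to at least $T=\rho/C$. If this first happens after $m$ steps, then
\[
0<w(z_m)\le e^{C(T+1)}w(z_0)-cT^2/m .
\]
So $m\ge c'/w(z_0)$ for some $c'>0$, and this lower bound is not integrable. Any step size control that always keeps the iterates in $\cA(2)$ therefore needs an infinite \emph{mean} number of steps to approach the zero, for $z_0$ uniformly distributed in $\cA(2)\cap[-5,5]^2$.
\end{example}

\section{Conclusions}

When regularity is known only along the exact trajectory, the normalized tolerance in the adaptive method of~\cite{AW} must be of order $h^{-3}$ in the worst case. The resulting cost of order $h^2$ cannot be lowered by any choice of positive step sizes, however smooth $\F$ is. Other solvers for the Newton ODE can gain only through higher smoothness or randomization, and their cost stays superlinear in $h$ for every fixed~$r$. Linear cost requires information beyond the Newton field, such as the initial residual used in Remark~\ref{rem:lift}. We have not determined the optimal constants, nor the randomized cost for general Banach spaces~$Y$. All our upper bounds assume that bounds for $\hat K$ and $\tilde K$ are available.

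\end{document}
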